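# Limits of Approximate Index Policies with Unreliable Links and Random Arrivals: A Cantor Set in the Poisson Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schedulers that minimize Age of Information (AoI) often rely on a closed-form Whittle index. For a client with random arrivals, a one-packet buffer and an unreliable link, Sun, Jiang, Zhou and Niu obtained an approximate index. This paper studies how far such formulas can be improved. We consider the decoupled single-client model in the Poisson limit, where the arrival and success probabilities are proportional to a vanishing slot length. For all positive rates and transmission charges, the limiting optimal threshold curve fails to be smooth exactly on a Cantor set. Hence no finite formula built from arithmetic, radicals, exponentials, logarithms and case distinctions gives Whittle's index, even up to a factor $1+o(1)$ in this limit. For fixed rates and charge, the best rule whose decision boundary lies on an algebraic curve of degree $s$ has limiting excess cost $\exp(-\Theta(\log^2 s))$. In contrast, degree $10$ suffices for exact optimality if the link is reliable or a packet arrives in every slot.

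## I. Introduction

Monitoring and control systems depend on recent status information. Age of Information (AoI), the age of the newest update held by a receiver, measures how well a network supplies it [2]. When many clients share a transmitter, a standard approach is to serve the client with the largest Whittle index [3].

This index is known explicitly in several models. Kadota *et al.* [4] treated unreliable links with periodic arrivals. Random arrivals over reliable links were treated without a buffer in [5] and with one in [6]. Niño-Mora [7] allowed both kinds of randomness but no buffer.

With both kinds of randomness and a buffer, Sun *et al.* [1] bounded the optimal thresholds and derived an approximate index. They also remarked that an indexable problem need not have a closed-form index. Tang *et al.* [8] later stated a closed-form index for general age costs, and reported that it matches the formula of [1] for linear costs. Zhou and Lin [9] proved indexability without a closed form.

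In this paper, we show that the obstacle met in [1] is intrinsic. We work in the Poisson limit of the decoupled model, with arbitrary fixed positive rates and charge, and prove three results.

- The optimal threshold curve is non-smooth exactly on a Cantor set (Theorem 2).
- The least excess cost of a rule of degree $s$ is $\exp(-\Theta(\log^2s))$ (Theorem 3).
- No closed form, in the sense of Section III-C, is asymptotically equal to Whittle's index (Corollary 1). In particular, the linear-cost formula of [1], [8] is not exact in general.

We know of no earlier lower bound of this kind for an AoI index. Our solution of the Bellman equation builds on the identities in [1, Lemmas 2–5]. The propagation of derivative jumps is familiar from delay equations [10], and our count of zeros of derivatives on algebraic curves follows Bombieri and Pila [11].

## II. System Model and Problem Formulation

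We use the model of [1]. A base station makes at most one transmission per slot and aims to minimize the average AoI of its clients. Replacing this constraint by a charge $W>0$ per attempt gives one *decoupled* problem for each client.

A packet for the client arrives at the end of each slot with probability $\lambda\in(0,1]$ and replaces the buffered one. The link is good with probability $p\in(0,1]$. All these events are independent. The base station learns the outcome of each attempt but does not see the link state in advance.

The state is a pair of integers $(a,d)$. Here $a\ge1$ is the age of the newest packet, $d\ge 0$, and $a+d$ is the AoI. A successful attempt first sets $d$ to $0$. The state then moves to $(1,a+d)$ if a packet arrives, and to $(a+1,d)$ otherwise. Action $u\in\{0,1\}$ has expected cost
$$a+(1-pu)d+Wu.$$
Using a subsidy for idling, as in [1], only subtracts the constant $W$. Let $J(\pi)$ be the limsup average cost of policy $\pi$ from a fixed initial state, and let $J$ be its minimum.

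**Definition 1.** A *rule* is a set $U\subset\mathbb R^2$, identified with the policy that transmits when $(a,d)\in U$. It has *degree at most $s$* if its boundary lies in the zero set of a nonzero polynomial of degree at most $s$.

An index $F$ gives the rule $\{F\ge W\}$. Suppose $F$ is piecewise rational, with cases determined by signs of polynomials. Then the degree of this rule is at most twice the sum of the degrees of all polynomials in the formula. Lower bounds on degree therefore bound the size of such formulas.

## III. Scheduling Algorithm Analysis

We first recall Whittle's index. We then solve the decoupled model and determine how well rules of a given degree can perform.

### A. Whittle's Index

Put $q=\lambda+p-\lambda p$ and $\Delta=q/(\lambda p)=1/\lambda+(1-p)/p$. The Bellman equation is
$$
\begin{aligned}
h(a,d)&=\min\{Q(a,d),\;W+(1-p)Q(a,d)+pQ(a,0)\},\\
Q(a,d)&=a+d-J+\lambda h(1,a+d)+(1-\lambda)h(a+1,d).
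\end{aligned}\tag{1}
$$
In agreement with [1, Lemmas 4 and 5], we take the solution for which $h(a,d)-\Delta a-(1-p)d/p$ is bounded.

This solution is unique up to a constant. Indeed, every such solution prescribes transmission for large $d$. A long arrival-free run, followed by an arrival and then a good arrival-free slot, therefore leads from every state to $(2,0)$. If this pattern has probability $\epsilon$, iterating (1) shows that the oscillation of the difference of two solutions is at most $1-\epsilon$ times itself.

Whittle's index $W^*(a,d)$ is a number such that transmitting attains the minimum in (1) for $W<W^*$, and idling attains it for $W>W^*$. Its existence is the indexability property [9], which Theorems 1–3 do not use. The approximation in [1] is
$$
\begin{cases}\frac p2x^2+p(\Delta-\frac12)x,&x\ge a,\\ p\Delta d,&x<a,\end{cases}
\qquad x=\frac{\Delta d+a(a-1)/2}{a-1+\Delta}.
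$$
Its rules have degree at most $8$.

### B. Decoupled Model

Let $\sigma$ be geometric on $\{1,2,\dots\}$ with parameter $q$, and write $v^\pm=\max(\pm v,0)$.

**Theorem 1.** There is a convex nonincreasing sequence $L$ with $0\le L(x)\le(W/p-\Delta x)^+$ such that
$$r(a,d)=\Delta d+L(a)-L(a+d)-W/p$$
satisfies
$$\Delta\bigl(L(x)-L(x+1)\bigr)+\mathbb E L(x+\sigma)=\mathbb E\,r(\sigma,x)^-,\qquad x\ge1.\tag{2}$$
In (1), the idling value minus the transmitting value equals $p\,r(a,d)$ times a factor in $[\lambda/q,1]$. Transmitting exactly when $r>0$ is optimal. If $p=1$ or $\lambda=1$, this policy is a rule of degree at most $10$.

*Proof.* Let $z$ be the forward shift. The operator on the left of (2) has inverse
$$\frac{1-(1-q)z}{\Delta(1-(1-\lambda)z)(1-(1-p)z)}.$$
Since $q\ge\lambda$, this is the probability generating function of an integer $Y\ge0$, which we take independent of $\sigma$. Thus (2) reads $L(x)=\mathbb E\,r(\sigma,x+Y)^-$. The right side maps the sequences described in the theorem continuously into themselves. They form a finite-dimensional compact convex set, so Brouwer's theorem gives a solution.

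Define $f(x)=\Delta x-L(x)$ and
$$
\psi(a,d)=p\sum_{j\ge0}(1-q)^jr(a+j,d)^+,\qquad h(a,d)=f(a+d)-\psi(a,d).
$$
This $h$ has the required growth. With $J=\Delta+(W/p-\mathbb EL(\sigma))/\Delta$, equation (2) gives
$$\lambda\psi(1,x)=x-J+f(x+1)-f(x).$$
Hence $Q(a,d)=f(a+d)-(1-\lambda)\psi(a+1,d)$, and the two action values differ by
$$p\bigl[r(a,d)-(1-\lambda)\psi(a+1,d)\bigr].$$
Convexity makes $r$ nonincreasing in $a$, so
$$0\le(1-\lambda)\psi(a+1,d)\le(1-\lambda/q)r(a,d)^+.$$
This proves the claim about the factor. Equation (1) now follows from $\psi(a,d)=p\,r(a,d)^++(1-q)\psi(a+1,d)$.

The AoI $A_t$ grows by at most one per slot, so $A_T^2\le A_1^2+2\sum_{t\le T}A_t$. Every policy of finite cost therefore has $\mathbb Eh(a_T,d_T)=O(\sqrt T)$. Telescoping (1) gives
$$\frac\lambda q\,e(\pi)\le J(\pi)-J\le e(\pi),\tag{3}$$
where
$$e(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\bigl[p|r(a_t,d_t)|;\ u_t\ne\mathbf 1\{r(a_t,d_t)>0\}\bigr].$$
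Every policy that transmits for all large $d$ has finite cost. Thus $\{r>0\}$ is optimal and $J$ is the optimal cost.

Finally, let $q=1$, so that $\sigma=1$. Let $x_0$ be the first $x$ with $r(1,x)\ge0$. By (2), $L$ vanishes from $x_0$ onward and is quadratic up to $x_0$. The rule is therefore bounded by two lines and at most four conics. ∎

We now pass to the *Poisson limit*. Let the slot length $\eta$ tend to zero, with
$$\lambda=\alpha\eta,\qquad p=\beta\eta,\qquad W=\beta c/\eta,\tag{4}$$
for fixed $\alpha,\beta,c>0$. We choose the time unit so that $1/\alpha+1/\beta=1$. Let $D_a$ be the least $d$ with $r(a,d)>0$.

**Theorem 2.** Under (4), $\eta D_{\lceil a/\eta\rceil}$ converges uniformly in $a>0$ to a nondecreasing $C^1$ function $D$ on $[0,\infty)$. There is a Cantor set $\mathcal C\subset[0,c]$ such that $D$ is $C^\infty$ outside $\mathcal C$, but is not $C^\infty$ on any neighborhood of a point of $\mathcal C$.

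Appendix A contains the proof. Here a Cantor set is a nonempty, compact, nowhere dense set without isolated points.

The mechanism is as follows. A packet that improves the AoI by $x$ is worth sending until its age reaches $b=D^{-1}(x)$. The last attempt leaves the AoI at $b$ or at $x+b$. A singularity of the value function at either age reappears at $x$, two derivatives higher. The number of singularities thus doubles with each generation.

### C. Best Approximate Rules

The least excess cost at degree $s$, measured in the time unit of (4), is
$$E_\eta(s)=\eta\inf\{J(U)-J:\ U\text{ has degree at most }s\}.$$
The rule may depend on all parameters, including $\eta$. Since $\eta J$ stays between positive constants, $E_\eta(s)$ also measures the relative loss.

**Theorem 3.** Under (4), there is a constant $C=C(\alpha,\beta,c)$ such that, for all $s\ge2$,
$$
e^{-C\log^2s}\le\liminf_{\eta\to0}E_\eta(s)\le\limsup_{\eta\to0}E_\eta(s)\le Ce^{-(\log^2s)/C}.
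$$

Appendix B contains the proof. Thus a small limiting loss $\epsilon$ requires degree $\exp(\Theta(\sqrt{\log(1/\epsilon)}))$, which exceeds every power of $\log(1/\epsilon)$.

Call a function a *closed form* if it is definable in $\mathbb R_{\mathrm{an},\exp}$, the real field with exponentiation and restricted analytic functions. This includes all finite formulas using real constants, arithmetic, radicals, $\exp$, $\log$ and case distinctions. It also includes functions defined implicitly by such formulas. It does not include the unrestricted floor function.

**Corollary 1.** Under (4), the following hold.

1. For each $s\ge2$ and all sufficiently small $\eta$, every index $F$ whose rule $\{F\ge W\}$ has degree at most $s$ satisfies $|F-W^*|\ge e^{-C\log^2s}W^*$ at some state with $a,d=\Theta(1/\eta)$.
2. No closed form $F(a,d,\lambda,p)$ satisfies $F/W^*\to1$ along every sequence of states with $\eta\to0$ and $(\eta a,\eta d)$ fixed in $(0,\infty)^2$.

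Appendix C contains the proof.

## IV. Conclusions

With a buffer and only one of the two kinds of randomness, the decoupled problem has an optimal rule of bounded degree. With both, its Poisson limit has a Cantor set of singularities. This rules out a closed-form index and fixes the best loss at degree $s$ as $\exp(-\Theta(\log^2s))$.

These results concern the decoupled model and the index, and are consistent with the good network simulations in [1]. The upper bound treats one charge at a time. Attaining the same rate with a single index over a range of charges remains open.

## Appendix A: Proof for Theorem 2

In the appendices, $C$ denotes constants that depend only on $\alpha,\beta,c$, and $\asymp$ means equality up to such factors. Let $\mu=\alpha+\beta=\alpha\beta\ge4$, and let $S$ be exponential with rate $\mu$.

**Lemma 1.** The linear interpolants of $\eta^2L(x/\eta)$ converge uniformly to a convex nonincreasing $C^1$ function $K$ that vanishes on $[c,\infty)$. With $k=-K'$,
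$$k(x)+\mathbb EK(x+S)=\mathbb E\bigl(c-x-K(S)+K(x+S)\bigr)^+.\tag{5}$$
The limits for two charges $c_1\le c_2$ differ by at most $e^{\alpha c_2}(c_2-c_1)/\alpha$.

*Proof.* We have $\eta\Delta=1-\eta$, and $\eta\sigma\to S$ in distribution. By (2), the interpolants have slopes bounded by $c/(1-\eta)$, so they are precompact. Along a convergent subsequence, (2) shows that the slopes also converge uniformly and that the limit satisfies (5). It remains to prove the last assertion for any two such solutions, since $c_1=c_2$ then gives uniqueness.

Let $\tau,\xi$ be independent exponentials with rates $\alpha,\beta$, and put $\gamma=K+k/\alpha$. Then $K(x)=\mathbb E\gamma(x+\tau)$, and memorylessness gives
$$\alpha^{-1}\mathbb E[K(x+S);S\le b]=\mathbb E[\gamma(x+\tau);\xi<\min(\tau,b)].$$
The expression inside the positive part in (5) is nondecreasing in $S$. The right side of (5) is therefore the maximum over $b\in[0,\infty]$ of its expectation on $\{S>b\}$. Consequently,
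$$
\gamma(x)+\frac{\mathbb EK(S)}\alpha=\max_b\Bigl\{\mathbb E\gamma\bigl(\tau+x\mathbf 1\{\xi\ge\min(\tau,b)\}\bigr)+\frac{(c-x)e^{-\mu b}}\alpha\Bigr\}.
$$
Both solutions vanish inside the expectation when $\tau>c_2$. The oscillation $\omega$ of $\gamma_2-\gamma_1$ thus satisfies
$$\omega\le(1-e^{-\alpha c_2})\omega+(c_2-c_1)/\alpha.$$
Since $\gamma_2-\gamma_1$ vanishes for large $x$, we have $|K_2-K_1|\le\omega$. ∎

It follows that $\eta^2r(a/\eta,d/\eta)$ converges, uniformly for bounded $d$, to
$$\bar r(a,d)=d+K(a)-K(a+d)-c.$$
Since $\partial_d\bar r\ge1$, the thresholds converge to the unique root $D(a)$ of $\bar r(a,\cdot)$. This root is $C^1$, with
$$D'(a)=\frac{k(a)-k(a+D(a))}{1+k(a+D(a))}\ge0.\tag{6}$$
Write $\ell=D(0)$.

**Lemma 2.** We have $0<\ell<c$, and $k>0$ on $[0,c)$. On $[0,\ell]$, $K$ equals a quadratic $K_0$ with $K_0''=1$. There is $m\in(0,\ell)$ such that $m+D(m)=c$ and $D=c-K$ on $[m,\infty)$. Moreover, $D'>0$ on $[0,c)$.

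*Proof.* If $K(x)=0$ for some $x<c$, the left side of (5) is zero while the right side is at least $(c-x)e^{-\mu c}$. So $K>0$ on $[0,c)$. This gives $0<\ell<c$ and, by convexity, $k>0$ there.

For $x\le\ell$, the positive part in (5) can be dropped. Hence $k(x)=c-x-\mathbb EK(S)$. Using $c-\ell=K(0)-K(\ell)$, we obtain
$$k(\ell)+K(\ell)=K(0)-\mathbb EK(S)\le\frac{k(0)}\mu=\frac{\ell+k(\ell)}\mu.$$
Thus $K(\ell)\le\ell/4$, and $K(m)=m$ for a unique $m\in(0,\ell)$. As $\bar r(a,c-a)=K(a)-a$, we have $m+D(m)=c$. For $a\ge m$ we get $a+D(a)\ge c$, and so $D(a)=c-K(a)$.

Finally, (6) is positive for $a<\ell$ because $k(a)>k(\ell)$, and $D'=k>0$ on $[m,c)$. ∎

Let $I=[\ell,c]$ and $b=D^{-1}:I\to[0,c]$. Split $I$ into
$$I_1=[\ell,D(m)],\qquad G=(D(m),D(\ell)),\qquad I_2=[D(\ell),c].$$
Also put $\Omega_1=(\ell,D(\ell))$ and $\Omega_2=(D(m),c)$.

The increasing maps $R_1(x)=x+b(x)$ and $R_2(x)=b(x)$ send $I_1$ and $I_2$, respectively, onto $I$. The equation $\bar r(b(x),x)=0$ gives their inverses on $R_i(\overline{\Omega_i})$:
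$$\varphi_1(y)=y-\chi(y-K(y)-c),\qquad \varphi_2(y)=c-K(y).$$
Here $\chi$ is the analytic inverse of $a\mapsto a-K_0(a)$ near $[0,\ell]$. In both cases,
$$\varphi_i(y)=\Theta_i(y,K(y)),\qquad \Theta_i\text{ analytic},\quad\partial_2\Theta_i\ne0.\tag{7}$$

**Lemma 3.** The function $K$ is $C^2$ on $[0,c)$, with $0\le K''\le1$ and $K''(c-)=e^{-\mu c}$. For small $t>0$,
$$K_0(\ell+t)-K(\ell+t)\ge t^3/C.\tag{8}$$
Let $V(x)=\mathbb EK'(x+S)$ and $Z=(K,K',V)^{\mathsf T}$. On $\Omega_i$,
$$Z'=\mathsf A_iZ+\Psi_i(b(x))e_2,\tag{9}$$
where $\mathsf A_i$ is a constant matrix with first row $(0,1,0)$ and $\Psi_i$ is entire. The derivative $\Psi_1'$ has no zero on $[-1,\ell+1]$, and $\Psi_2'$ has no zero.

*Proof.* For $x\in[\ell,c)$ and $b=b(x)$, equation (5) becomes
$$k(x)=\int_b^\infty\mu e^{-\mu v}(c-x-K(v))\,dv-\int_0^b\mu e^{-\mu v}K(x+v)\,dv.\tag{10}$$
On differentiating, the boundary terms cancel because $\bar r(b,x)=0$. Thus
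$$K''(x)=e^{-\mu b}+\int_0^b\mu e^{-\mu v}K'(x+v)\,dv.\tag{11}$$
This gives the first assertions. It also gives (8), since $K'\le0$, $b(\ell)=0$ and $b'(\ell)>0$.

We have $V'=\mu(V-K')$. On $\Omega_2$, $x+b\ge c$, so (11) reads $K''=V+e^{-\mu b}$. Take $\Psi_2(b)=e^{-\mu b}$.

On $\Omega_1$, integrate (11) by parts, and use (10) and $K(x+b)+c-x=K(b)$. The result is
$$K''=\mu K'-\mu K+\int_b^\infty\mu e^{-\mu v}(1+k(v))\,dv.$$
Here $b\in(0,\ell)$, so the last term extends to an entire function $\Psi_1(b)$. Its derivative is $-\mu e^{-\mu b}(1+k(0)-b)$, and $k(0)>\ell$. ∎

We now locate the singularities. Let $x\in I_i\cap\Omega_i$ and $n\ge1$. Equation (7) and the inverse function theorem give the first equivalence below, and (9) gives the second:
$$K\in C^n\text{ near }R_i(x)\iff b\in C^n\text{ near }x\iff K\in C^{n+2}\text{ near }x.\tag{12}$$
On $G$ we have $K_0(b)=c-x$, so $b$ and $K$ are analytic there.

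Put $\Sigma_0=\{\ell,c\}$ and $\Sigma_{n+1}=\varphi_1(\Sigma_n)\cup\varphi_2(\Sigma_n)$. These sets increase, and we denote their union by $\Sigma$. By Lemma 3, $K$ is not $C^3$ near $\ell$ and not $C^2$ near $c$. By (12), it is not $C^\infty$ near any point of $\Sigma$. Also by (12), it is $C^{2n+2}$ outside $\Sigma_n$. Its singular set is therefore exactly $\overline\Sigma$.

The points of $\Sigma_n$ are the endpoints of the $2^n$ disjoint intervals $\varphi_{i_1}\cdots\varphi_{i_n}(I)$, whose union contains $\overline\Sigma$. So no point of $\Sigma$ is interior to $\overline\Sigma$, and $\overline\Sigma$ is nowhere dense.

Next, $\varphi_1(y)<y$ on $(\ell,c]$, and concavity gives $\varphi_2(y)>y$ on $[\ell,c)$. Hence $\varphi_1^j(c)\to\ell$ and $\varphi_2^j(\ell)\to c$, so no point of $\Sigma$ is isolated. Thus $\overline\Sigma$ is a Cantor set. The second equivalence in (12) proves the theorem with $\mathcal C=b(\overline\Sigma)$. ∎

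## Appendix B: Proof for Theorem 3

We first make (12) quantitative. By Lemmas 2 and 3, the derivatives $\varphi_i'$ are Lipschitz, and on $I$,
$$\varphi_1'(y)\asymp1,\qquad\varphi_2'(y)\asymp c-y,\qquad c-\varphi_2(y)\asymp(c-y)^2.\tag{13}$$

A *model at $y$ of radius $\rho$* is a holomorphic function $\hat K$ on $|z-y|<\rho$ that is real on the real axis, has the same value and slope as $K$ at $y$, and satisfies $|\hat K''|\le B$. The constant $B$ is fixed below. The *defect* of the model is $\delta(t)=K(y+t)-\hat K(y+t)$.

**Lemma 4.** There are constants $B\ge1$ and $\theta>0$ with the following properties.

Let $y\in[\ell,c)$, $x=\varphi_i(y)\in\Omega_i$ and $\kappa=\varphi_i'(y)$. A model at $y$ of radius $\rho\le\theta(c-y)$ yields a model at $x$ of radius $\theta\kappa\rho\le\theta(c-x)$. Within that radius, and for $x+t\in\Omega_i$, the defects satisfy
$$\delta_x(t)=\int_0^t(t-v)\,w(t,v)\,\delta_y\bigl(R_i(x+v)-y\bigr)\,dv,\tag{14}$$
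where $w$ is continuous and $\kappa|w|\asymp1$.

Each $x\in G$ has a model of radius $\theta(c-x)$ whose defect vanishes near $0$.

*Proof.* Put $\hat\varphi(z)=\Theta_i(z,\hat K(z))$. Its second derivative is bounded in terms of $B$, and $\kappa\ge(c-y)/C$. If $\theta$ is small in terms of $B$, then $|\hat\varphi'-\kappa|\le\kappa/2$ on the disc. So $\hat\varphi$ has a holomorphic inverse $\hat R$ on $|z-x|<\kappa\rho/2$. The same derivative bound holds for $\varphi_i$, so $R_i(x+v)$ also lies in the original disc. The bound on the new radius follows from (13).

Set $\hat b(z)=\hat R(z)-z$ if $i=1$, and $\hat b=\hat R$ if $i=2$. Define the new model by
$$
\hat K_x(x+t)=e_1^{\mathsf T}e^{t\mathsf A_i}Z(x)+\int_0^t\Gamma_i(t-v)\Psi_i(\hat b(x+v))\,dv,\tag{15}
$$
where $\Gamma_i(t)=e_1^{\mathsf T}e^{t\mathsf A_i}e_2=t+O(t^2)$. For small $\theta$, we have $|t|\le1$ and $|\hat b-b(x)|\le1$. The second derivative of (15) then has a bound independent of $B$. We choose $B$ above this bound, and choose $\theta$ afterwards.

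By (9), $K$ satisfies (15) with $b$ in place of $\hat b$. Moreover, $b-\hat b=R_i-\hat R$ and
$$\hat\varphi(R_i)-\hat\varphi(\hat R)=\Theta_i(R_i,\hat K(R_i))-\Theta_i(R_i,K(R_i)).$$
Subtract the two versions of (15), and write each difference as an average derivative times the difference of the arguments. This gives (14), because $|\Psi_i'|\asymp|\partial_2\Theta_i|\asymp1$ and $\hat\varphi'\asymp\kappa$.

The solution of $K_0(b)=c-x$ extends holomorphically to a neighborhood of $\overline G$. Using it in (15) proves the last assertion. ∎

**Lemma 5.** For $n\ge2$, there is a piecewise polynomial $\tilde K$ with at most $e^{Cn}$ pieces, each of degree at most $n$, such that $|K-\tilde K|\le Ce^{-n^2}$.

*Proof.* Start from $x_0=x\in I\setminus\Sigma_n$, and put $x_{j+1}=R_i(x_j)$ when $x_j\in I_i$. Stop when $x_j\in G$ or $j=n$. At the final point, take a model of radius $\theta(c-x_j)$: the one from Lemma 4 if $x_j\in G$, and the tangent line otherwise.

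Applying Lemma 4 backwards gives a model at $x$ with defect $O(t^{2n+2})$. Its radius is $\theta^{j+1}(c-x_j)\prod\kappa$, where the product runs over the $j$ steps.

For $y<z$ in $I$, we have $\varphi_i(z)-\varphi_i(y)\le C\varphi_i'(y)(z-y)$. This follows from (13) for $i=1$ and from concavity for $i=2$. Applying the same $j$ maps to the point $c$ therefore gives
$$\operatorname{dist}(x,\Sigma_n)\le C^j(c-x_j)\prod\kappa.$$
So the radius is at least $C_1^{-n}\operatorname{dist}(x,\Sigma_n)$ for a constant $C_1$. Since $K$ and the model have the same $n$th derivative at $x$, Cauchy's estimate gives
$$|K^{(n)}(x)|/n!\le B\bigl(C_1^n/\operatorname{dist}(x,\Sigma_n)\bigr)^n.$$

Within distance $e^{-n^2}$ of $\Sigma_n$, approximate $K$ by constants. Cover the rest of $I$ by intervals whose length is at most $(eC_1)^{-n}$ times their distance from $\Sigma_n$. This takes $O(2^nn^2(eC_1)^n)$ intervals. On each one, the Taylor polynomial of degree $n-1$ has error at most $Be^{-n^2}$. Outside $I$, use $K_0$ and $0$. ∎

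**Lemma 6.** There is a constant $\zeta\in(0,1)$ with the following property. For $n\ge1$, put $\nu=2n+2$ and $\rho=\zeta^{\nu+1}$. There are $2^n$ points $x$ whose intervals $[x-2\rho,x+2\rho]$ are disjoint and lie in $(\ell,c)$. Each has a model of radius greater than $\rho$ such that
$$\delta=0\ \text{ on }[-\rho,0],\qquad|\delta(t)|\ge(\rho t)^{2\nu+3}\ \text{ on }(0,\rho].$$

*Proof.* Take the points
$$\varphi_1\varphi_{i_n}\cdots\varphi_1\varphi_{i_1}\varphi_1\varphi_2(\ell),\qquad i_1,\dots,i_n\in\{1,2\}.$$
Write $x_0=\ell,x_1,\dots,x_\nu$ for the successive images. They lie in $[\ell,\varphi_2(D(m))]$, where both $\varphi_i'\asymp1$. Hence, for $j\ge1$, the point $x_j$ is at least $C^{-j}$ from the ends of the relevant $\Omega_i$. Just after the last step at which two words differ, their images are separated by $G$. Distinct final points are therefore at least $C^{-\nu}$ apart.

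Start with the model $K_0$ at $\ell$ and apply Lemma 4 repeatedly. For small $\zeta$, the model at $x_j$ has radius greater than $\zeta^{j+1}$. We claim that its defect $\delta_j$ vanishes on $[-\zeta^{j+1},0]$ and satisfies
$$|\delta_j(t)|\ge(\zeta^{j+1}t)^{2j+3},\qquad0<t\le\zeta^{j+1}.$$
For $j=0$, this follows from (8).

In the inductive step, $(R_i(x_{j+1}+v)-x_j)/v\asymp1$. So (14) preserves the vanishing on the left. On the right, its integrand has one sign, and thus
$$|\delta_{j+1}(t)|\ge\frac{(\zeta^{j+1}/C)^{2j+3}\,t^{2j+5}}{C(2j+4)(2j+5)}\ge(\zeta^{j+2}t)^{2j+5}.$$
The last inequality holds for all $j$ once $\zeta$ is small. ∎

**Lemma 7.** For each $s\ge2$, there is $\epsilon_s\ge e^{-C\log^2s}$ such that every $U$ of degree at most $s$ has the following property. For each $a$ in some subinterval of $(\ell,c)$ of length $\epsilon_s$, the set
$$\bigl\{d\in[\ell/2,c+1]:\ |d-D(a)|\ge\epsilon_s,\ \ \mathbf 1_U(a,d)\ne\mathbf 1\{d>D(a)\}\bigr\}$$
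has length at least $\epsilon_s$ and at most $Cs$ components.

*Proof.* Use the notation of Lemma 6, and put $M=4(2\nu+3)$. We choose $n$ below.

*Step 1: an interval on which the boundary is regular.* Multiply the polynomial of $U$ by $(d-\ell/2)(d-c-1)$, and let $P$ be the squarefree part. Mark the $O(s^2)$ real zeros of its leading coefficient and discriminant with respect to $d$. Between marks, the real roots $d=g_l(a)$ of $P$ are analytic and do not cross.

Suppose $g_l$ belongs to an irreducible factor $P_0$ of degree $s_0$. Implicit differentiation gives
$$g_l^{(j)}=P_j(a,g_l)\big/\bigl(\partial_dP_0(a,g_l)\bigr)^{2j-1},\qquad\deg P_j\le2js_0.$$
Either $P_0$ divides $P_j$ and this derivative vanishes identically, or Bézout's theorem allows at most $2js_0^2$ common zeros. In the latter case, mark their abscissae. Do this for every factor, with $j=2$ and $j=M+1$.

There are $O(ns^2)$ marks in total. Choose $n=O(\log s)$, larger than a fixed constant, so that $2^n$ exceeds both this bound and $s$. Then some interval $[x-2\rho,x+2\rho]$ from Lemma 6 is unmarked. On it, every $g_l'$ and every $g_l^{(M)}$ is monotone.

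*Step 2: derivative bounds.* Consider a root with values in $[\ell/2,c+1]$. Finite differences with step $\rho/M$ give a point in each outer quarter of the interval at which $|g_l^{(M)}|\le C(2M/\rho)^M$. By monotonicity, this bound holds on $[x-\rho,x+\rho]$. Similarly, $|g_l'|\le C/\rho$ there.

Each band between consecutive roots lies inside or outside $U$. Hence
$$g(a)=c+1-\operatorname{length}\{d\in[\ell/2,c+1]:(a,d)\in U\}$$
is a constant plus a signed sum of at most $s+2$ such roots. On $[x-\rho,x+\rho]$, we obtain
$$|g'|\le Cs/\rho,\qquad|g^{(M)}|/M!\le Cs(6/\rho)^M.\tag{16}$$

*Step 3: comparison with the singularity.* Suppose that $|g-D|\le\rho^M$ on $[x-\rho^2,x+\rho^2]$. Recall that $D=c-K$ there, and let $\hat K$ be the model at $x$. By (16) and Cauchy's estimate, $g-c+\hat K$ is within $Cs(6\rho)^M$ of a polynomial of degree less than $M$ on this interval.

On the left half $K=\hat K$, so the polynomial is bounded there by $Cs(6\rho)^M$. Chebyshev's extremal inequality bounds its value at $x+\rho^2$ by $6^M$ times as much. Therefore
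$$\rho^{3M/4}\le|\delta(\rho^2)|\le Cs(36\rho)^M.$$
This is false for large $n$, since $s\le2^M$ and $\rho\to0$.

Thus $|g-D|>\rho^M$ somewhere. By (16), $|g-D|\ge\rho^M/2$ on an interval of length $\rho^{M+1}/(Cs)$. Above each point of that interval, $U$ and $\{d>D(a)\}$ differ on a subset of $[\ell/2,c+1]$ of length at least $\rho^M/2$. Removing $|d-D(a)|<\rho^M/8$ leaves at least $\rho^M/4$. We can therefore take $\epsilon_s=\rho^{M+1}/(Cs)\ge e^{-Cn^2}$. ∎

We now prove the theorem. By (3) and (4), for a rule of finite cost, $\eta(J(U)-J)$ is comparable to the limsup average of $\eta^2|r|$ times the indicator that $U$ disagrees with $\{r>0\}$. Rescaling the plane does not change degree.

*Upper bound.* In rescaled coordinates, use the rule
$$d+\tilde K(a)-\tilde K(a+d)>c.$$
Its boundary lies on $e^{O(n)}$ lines and curves of degree at most $n$, so its degree is at most $e^{Cn}$. It transmits for all large $d$, and errs only where $\eta^2|r|\le Ce^{-n^2}+o(1)$. Take $n=\lfloor(\log s)/C\rfloor$. For bounded $s$, the rule that always transmits suffices.

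*Lower bound.* We may assume that $\eta(J(U)-J)$ is below a small constant. Let
$$\mathcal B=\{(a,d):\eta a\le\ell/4,\ \eta d\ge c+1\}.$$
Under any policy, $\mathcal B$ has probability at least $1/C$ at all large times. Indeed, it suffices that the latest arrival was recent, followed a long gap, and has seen only bad slots. On $\mathcal B$ we have $\eta^2r\ge1/2$ for small $\eta$. Our assumption therefore forces $\mathcal B\cap U$ to have lower average probability at least $1/C$.

Fix a state $(a,d)$ with $\eta a\le c$ and $\ell/2\le\eta d\le c+1$. From any state of $\mathcal B\cap U$, it is reached if the first slot is good, all later slots are bad, and the only arrival occurs when the packet age equals $d$. This has probability at least $p\lambda(1-q)^{a+d}\ge\eta^2/C$. For a given end time, different starting times give disjoint events, because the start is the last good slot. So every such state has lower average probability at least $\eta^2/C$.

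Now let $\eta$ be small in terms of $s$. Lemma 7 and the uniform convergence to $\bar r$ give at least $\epsilon_s^2/(4\eta^2)$ such states at which $U$ errs and $\eta^2|r|\ge\epsilon_s/2$. Hence
$$\eta(J(U)-J)\ge\epsilon_s^3/C\ge e^{-C\log^2s}.\qquad∎$$

## Appendix C: Proof for Corollary 1

For small $\eta$, Lemma 7 gives a state with $a,d=\Theta(1/\eta)$ that $\{F\ge W\}$ misclassifies and at which $|\bar r(\eta a,\eta d)|\ge\epsilon_s$. By Lemma 1, replacing $c$ by $(1\pm\epsilon_s/C)c$ changes $\bar r$ by at most $\epsilon_s/2$. Theorem 1 then shows that, for small $\eta$, either
$$F<W\ \text{ and }\ W^*\ge(1+\epsilon_s/C)W,$$
or
$$F\ge W\ \text{ and }\ W^*\le(1-\epsilon_s/C)W.$$
This proves part 1.

For part 2, we use three consequences of the o-minimality and analytic cell decomposition of $\mathbb R_{\mathrm{an},\exp}$ [12]:

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
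- A definable set has nowhere dense boundary.
- A definable function of one variable is analytic outside a finite set.

Suppose that $F$ exists. The set
$$U=\{(a,d)\in(0,\infty)^2:F(a/\eta,d/\eta,\alpha\eta,\beta\eta)>\beta c/\eta\text{ for all small }\eta\}$$
is definable. For rational $(a,d)$, let $\eta\to0$ through values that make $a/\eta$ and $d/\eta$ integers. Perturbing $c$ as above shows that the inequality eventually holds along this sequence if $d>D(a)$, and eventually fails if $d<D(a)$.

By the first fact, $U$ contains all rational points above the graph of $D$ and none below it. By the second, the closure of the interior of $U$ is the epigraph of $D$. Thus $D$ is definable, and the third fact contradicts Theorem 2. ∎
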